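# Delegated Macro-Interventions and the Rigidity of Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention on a total creates no confounding if the parts are redrawn from their observational distribution given the new total. In practice nobody redraws the parts jointly. An instruction is issued, and each part adjusts itself. We ask when such a delegated intervention can leave the macro variables unconfounded, assuming the parts are independent. Scaling all parts by the same percentage is unconfounded for one linear outcome with distinct coefficients if and only if the parts are gamma distributed with a common rate. This strengthens Lukacs' theorem as the Darmois–Skitovich theorem strengthens Bernstein's, and it needs no densities or moments. We then allow any smooth monotone instruction under which each part sees only itself and the total. With at least five parts, unconfoundedness for all linear outcomes forces all parts but one to be Gaussian, or gamma with a common rate. Finally, for large uniformly log-concave populations we give an explicit instruction whose confounding vanishes, even when the total changes by an amount proportional to the population size.

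**Keywords:** Causal aggregation, confounding, characterization of distributions

## 1 Introduction

Budgets, working hours and sales targets are decided as totals and carried out by many separate units. The effect of such a decision depends on how it is spread over the units (Spirtes and Scheines, 2004; Rubenstein et al., 2017; Tsao et al., 2026). Zhu et al. (2024) show that even the presence of confounding depends on this choice. They also identify a choice that never creates confounding, the *natural micro-realization*, which samples the units jointly given the target total. We ask whether it can be delegated. This raises three challenges.

**Challenge 1. The simplest instruction is not understood.** Zhu et al. discuss raising all sales by the same percentage, which keeps the average price fixed. They remark that this is generically confounded, but do not determine the exceptions. For two products the answer is the theorem of Lukacs (1955). For more products that theorem requires all market shares to be independent of the total, whereas unconfoundedness concerns only one weighted average of the shares.

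**Challenge 2. A better instruction might exist.** Each unit could follow its own nonlinear rule, tuned to the distribution of the whole population and updated as the total moves. With an arbitrary function of two variables for each unit, one might expect to reproduce the natural micro-realization in most populations.

**Challenge 3. Exactness may be too much to ask.** If exact delegation is impossible, one still wants an instruction with a guaranteed bound on confounding. The bound should cover targets far outside the usual fluctuations of the total.

Our contributions are as follows. 1) We characterize the populations in which proportional scaling is unconfounded for a single price list (Theorem 3.1). 2) We show that nonlinear, unit-specific instructions gain almost nothing: at most one unit can escape being Gaussian or gamma (Theorem 3.3), and one unit can (Proposition 3.4). 3) For $n$ uniformly log-concave units, we give an instruction whose confounding in total variation is $O(1/n)$ for typical targets and $O(n^{-1/2})$ for changes of order $n$ (Theorem 4.1). To our knowledge these results are new. Appendix C compares them with earlier work.

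## 2 Preliminaries: Micro-realizations and local rules

**Assumption 1.** The micro causes $X=(X_1,\dots,X_n)$ are independent and non-constant. Outcomes are functions of $X$ and of noise independent of $X$.

The macro cause is $\bar X=\sum_i X_i$. Our main outcome is the revenue $\bar Y=\sum_i\alpha_iX_i$ for a price list $\alpha\in\mathbb R^n$.

Following Zhu et al. (2024), a *micro-realization* of $do(\bar x)$ is a distribution $P^{do}_{\bar x}$ on the micro states with total $\bar x$. It is *natural* if $P^{do}_{\bar x}=P(X\mid\bar x)$, and *confounding-inhibiting* if $P(\bar Y\mid do(\bar x))=P(\bar Y\mid\bar x)$. We require these identities for almost every $\bar x$. Under Assumption 1, a natural micro-realization inhibits confounding for every outcome.

**Definition 1 (local rule).** Let $I=\mathbb R$ or $I=(0,\infty)$. A *local rule* consists of smooth functions $v_i(x,s)>0$, defined for $x\in I$ and $s-x\in I$. Unit $i$ moves at speed $v_i(x_i,s)$, where $s$ is the current total. All units move up, or all move down, until the total reaches its target. With $s$ as the time parameter,

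$$\frac{dx_i}{ds}=\frac{v_i(x_i,s)}{\sum_j v_j(x_j,s)}.\tag{1}$$

For $I=(0,\infty)$ we require that solutions stay in $I^n$ for all $s>0$. We also require, for each $s$, that $v_i\to0$ and $\partial_xv_i$ stays bounded as $x\to0$. For $I=\mathbb R$, solutions exist for all $s$ because the right side of (1) is bounded.

Write $\Phi_{\bar x}(x)$ for the state with total $\bar x$ reached from $x$. The rule defines the micro-realization $P^{do}_{\bar x}=\mathrm{Law}(\Phi_{\bar x}(X))$.

**Example 1.** Constant speeds $v_i=\Delta_i$ give the shift interventions of Zhu et al. with positive weights. The speeds $v_i=x_i$ give *proportional scaling*, $\Phi_{\bar x}(X)=\bar xX/\bar X$.

The variable $Z=\Phi_1(X)$ labels the trajectory through $X$. A local rule is thus a change of coordinates $X\leftrightarrow(\bar X,Z)$, and the intervention holds $Z$ fixed.

**Lemma 2.1.** For a local rule the following are equivalent: (i) it is natural; (ii) it inhibits confounding for every price list; (iii) $Z$ is independent of $\bar X$.

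All proofs are in Appendix A.

## 3 Unconfounded delegation is rare

### 3.1 Proportional scaling with a single price list

Let $M=\bar Y/\bar X$ be the average price. Scaling to $\bar x$ produces the revenue $\bar xM$, so it inhibits confounding exactly when $M$ is independent of $\bar X$.

**Theorem 3.1.** Let $n\ge2$, let $X_1,\dots,X_n$ be independent, strictly positive and non-constant, and let $\alpha_1,\dots,\alpha_n$ be distinct. Then

$$\frac{\sum_i\alpha_iX_i}{\sum_iX_i}\quad\text{is independent of}\quad\sum_iX_i$$

if and only if the $X_i$ are gamma distributed with a common rate.

No densities, moments or identical distributions are assumed. If some prices coincide and at least two differ, the theorem applies to the total sales in each price class.

**Corollary 3.2.** If proportional scaling of positive variables inhibits confounding for one list of distinct prices, then it is natural. It therefore inhibits confounding for every outcome, linear or not.

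**Interpretation.** The analogous statement for shifts is classical. A shift with $\sum_i\Delta_i=1$ holds $\sum_i(\alpha_i-\beta)X_i$ fixed, where $\beta=\sum_i\alpha_i\Delta_i$. By the Darmois–Skitovich theorem, this is independent of $\bar X$ only if every $X_i$ with $\alpha_i\ne\beta$ is Gaussian (see Kagan et al., 1973). Theorem 3.1 is the multiplicative counterpart. Its proof examines the rare events on which almost all sales come from the cheapest product.

### 3.2 Arbitrary local rules

**Assumption 2.** Each $X_i$ has a smooth, strictly positive density $p_i$ on $I$.

**Theorem 3.3.** Let Assumptions 1 and 2 hold with $n\ge5$. Suppose that some local rule inhibits confounding for every price list.

1. If $I=\mathbb R$, at least $n-1$ of the $X_i$ are Gaussian.
2. If $I=(0,\infty)$, at least $n-1$ of the $X_i$ are gamma distributed with a common rate.

Gaussian units admit the natural rule $v_i=\mathrm{Var}(X_i)$, and gamma units with a common rate admit $v_i=x_i$. So for five or more identically distributed units, a natural local rule exists if and only if the units are Gaussian or gamma.

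#### 3.2.1 The exceptional unit

The count $n-1$ cannot be improved.

**Proposition 3.4.** For every $n\ge2$, a natural local rule exists in each of the following cases.

1. $X_2,\dots,X_n$ are Gaussian, and $p_1$ is any smooth positive density on $\mathbb R$ with $(\log p_1)''<0$.
2. $X_2,\dots,X_n$ are gamma with a common rate, $X_1$ is gamma with any rate, and all shapes are at least $2$.

The reason is that a unit which sees itself and the total also knows the total of the others. If the others behave as a single block, the problem has only two units.

## 4 Large populations

Exact delegation is rare, but approximate delegation is available for a nonparametric class of populations. Let $I=\mathbb R$ and let $p_{i,\theta}(x)\propto e^{\theta x}p_i(x)$ have mean $\mu_i(\theta)$. Its *Stein kernel* (Stein, 1986) is

$$\tau_i(x,\theta)=\frac1{p_{i,\theta}(x)}\int_x^\infty\bigl(y-\mu_i(\theta)\bigr)\,p_{i,\theta}(y)\,dy .$$

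**Definition 2 (Stein rule).** Let $\theta(s)$ solve $\sum_i\mu_i(\theta)=s$, and set $v_i(x,s)=\tau_i(x,\theta(s))$.

For Gaussian units this is the shift proportional to the variances. For gamma units with a common rate, the same formula gives proportional scaling.

**Theorem 4.1.** Let Assumptions 1 and 2 hold on $\mathbb R$, with $K^{-1}\le-(\log p_i)''\le K$ for all $i$. The Stein rule is a local rule, and for all $n\ge2$ and all $\bar x$,

$$d_{TV}\bigl(P^{do}_{\bar x},\,P(X\mid\bar x)\bigr)\le C_K\left(\frac1n+\frac{|\bar x-E\bar X|}{n^{3/2}}\right),$$

where $C_K$ depends only on $K$. For every outcome, the same bound holds between its interventional and observational distributions.

**Remark.** Equal shifts have no such guarantee. Take identically distributed units with nonzero third central moment. An equal shift preserves their sample variance. After standardization, the sample variance and $\bar X$ have a correlated Gaussian limit. Hence the distance above, averaged over $\bar x\sim P(\bar X)$, stays bounded away from zero. For the Stein rule this average is $O(1/n)$.

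## 5 Example application scenarios

**Certifying a percentage increase.** A retailer has independent positive product sales and distinct prices, and records only total sales and revenue. Suppose the average price is independent of total sales. By Corollary 3.2, a uniform percentage increase is then unconfounded for every outcome satisfying Assumption 1, including nonlinear ones such as warehouse cost.

Without this independence the bias can be large. Take two exponential products with rates $1,2$ and prices $1,2$. Then

$$E[\bar Y\mid\bar x]=\bar x+1-\frac{\bar x}{e^{\bar x}-1},\qquad E[\bar Y\mid do(\bar x)]=(2\log2)\,\bar x .$$

The observed slope tends to $1$, while the causal slope is about $1.39$.

**Delegating a large adjustment.** A grid operator wants to change the total net load of many independent sites, and knows each site's distribution but not its cost function. The operator gives each site its Stein rule and broadcasts the running total. Under the assumptions of Theorem 4.1, a change of order $n$ produces a cost distribution within $O(n^{-1/2})$ of the observational conditional.

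## 6 Conclusion

A local rule can carry out the natural macro-intervention exactly only in populations that are Gaussian or gamma up to one unit. For proportional scaling, a single unconfounded outcome already forces the gamma law. In large uniformly log-concave populations, the Stein rule removes confounding approximately.

We leave open Theorem 3.3 for $n=3,4$ and the optimal rate in Theorem 4.1. We also do not treat dependent units, or rules that are randomized or non-monotone.

## Appendix A. Proofs

### A.1 Section 2

**Proof of Lemma 2.1.** The map $\Phi_{\bar x}$ is a bijection from the states with total $1$ to those with total $\bar x$. It carries $P(Z)$ to $P^{do}_{\bar x}$ and $P(Z\mid\bar x)$ to $P(X\mid\bar x)$. So (i) and (iii) are equivalent.

Clearly (i) implies (ii). Given (ii), for almost every $\bar x$ the characteristic functions of $P^{do}_{\bar x}$ and $P(X\mid\bar x)$ agree at all rational $\alpha$, and hence everywhere. ∎

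We also record how the density changes along a trajectory under Assumption 2. Put $p=\prod_ip_i$ and $\psi_i=(\log p_i)'$. Primes on $v_i$ denote derivatives in its first argument. Set

$$V=\sum_iv_i,\qquad W=\sum_iv_iv_i'.$$

The vector field $w=(v_i/V)_i$ of (1) has divergence $\sum_iv_i'/V-W/V^2$, because the terms containing $\partial_sv_i$ cancel. The joint density $\tilde p(s,z)$ of $(\bar X,Z)$ is smooth and positive. By Liouville's formula, at $x=\Phi_s(z)$,

$$\partial_s\log\tilde p=\frac{\operatorname{div}(pw)}p=\frac{\sum_i(v_i'+v_i\psi_i)}V-\frac W{V^2}.\tag{2}$$

### A.2 Section 3.1

**Proof of Theorem 3.1.** For gamma variables with a common rate, $X/\bar X$ is a Dirichlet vector independent of $\bar X$. This proves sufficiency.

For necessity, order the prices so that $\alpha_1<\dots<\alpha_n$. Apply Lemma B.1 to

$$\xi=X_1,\qquad R=\sum_{i\ge2}X_i,\qquad T=\sum_{i\ge2}(\alpha_i-\alpha_1)X_i .$$

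It shows that $X_1$ and $R$ are gamma with the same rate, and that $T/R$ is independent of $R$. This finishes the case $n=2$. For $n>2$, the last statement is the hypothesis of the theorem for $X_2,\dots,X_n$. By induction these are gamma with a common rate, which must be the rate of their sum $R$. ∎

**Proof of Corollary 3.2.** By Theorem 3.1, $Z=X/\bar X$ is independent of $\bar X$. Apply Lemma 2.1. ∎

### A.3 Section 3.2

The idea is that naturalness makes a product of two sums equal to a third sum, where each summand depends on one unit. Differentiating this identity gives a rigid configuration of points in a plane.

**Proof of Theorem 3.3.** By Lemma 2.1, $\tilde p$ is a product of a function of $s$ and a function of $z$. This holds almost everywhere, and hence everywhere by continuity and positivity. So (2) equals a smooth function $r(s)$, the logarithmic derivative of the density of $\bar X$.

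Fix $s$, write $r=r(s)$, and define

$$B_i=v_i'+v_i(\psi_i-r),\qquad B=\sum_iB_i(x_i).$$

On the states with total $s$, equation (2) becomes

$$VB=W.\tag{3}$$

Let $J=\mathbb R$ if $I=\mathbb R$, and $J=(0,s/4)$ otherwise. Let $F$ be the convex set of $x\in J^n$ with total $s$. Since $n\ge5$, each coordinate takes every value in $J$ on $F$. We use the following fact.

> (P) If the $h_i$ are smooth and $\sum_ih_i(x_i)$ is constant on $F$, then all $h_i'$ equal one constant on $J$.

Indeed, $h_i'(x_i)=h_j'(x_j)$ on $F$, and $x_i$ can be varied locally with $x_j$ fixed.

Apply $(\partial_i-\partial_j)(\partial_k-\partial_l)$ to (3), for distinct $i,j,k,l$:

$$(v_i'-v_j')(B_k'-B_l')+(v_k'-v_l')(B_i'-B_j')=0 .\tag{4}$$

This holds for all $x_i,x_j,x_k,x_l\in J$, because the remaining units can absorb the rest of the total. So Lemma B.2 applies to the sets

$$A_i=\{(v_i'(x),B_i'(x)):x\in J\}.$$

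Call $s$ *good* if at least $n-1$ of these sets equal the same singleton.

*Claim. On the half-line every $s$ is good. On the real line, $s$ is good unless $r(s)$ belongs to a finite set determined by $p_1,\dots,p_n$.*

Lemma B.2 leaves three cases.

**Case 1: all $v_i'$ equal a constant $\gamma$ on $J$.** Then $W=\gamma V$, so $B=\gamma$ on $F$. By (P), all $B_i'$ equal one constant, and $s$ is good.

**Case 2: all $B_i'$ equal a constant $\beta$ on $J$.** Then $B$ equals a constant $c$ on $F$, and (3) reads $\sum_iv_i(v_i'-c)=0$. By (P),

$$v_i(v_i'-c)=\varepsilon x+\delta_i,\qquad\varepsilon s+\sum_i\delta_i=0 .$$

On the half-line, letting $x\to0$ gives $\delta_i=0$. Thus $\varepsilon=0$ and $v_i'=c$, which is Case 1.

On the real line, first suppose $\varepsilon=0$, so that $v_i'=c+\delta_i/v_i$. If $c,\delta_i\ge0$ and they are not both zero, then $v_i'\ge c$ and $(v_i^2)'\ge2\delta_i$. This forces $v_i$ to reach zero, which is impossible. The same holds if $c,\delta_i\le0$. So for each $i$, either $c=\delta_i=0$ or $c\delta_i<0$. Since $\sum_i\delta_i=0$, we get $c=0$ and all $\delta_i=0$, which is again Case 1.

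Now suppose $\varepsilon\ne0$. Put $y=x+\delta_1/\varepsilon$, regard $v=v_1$ as a function of $y$, and let $y(t)$ be a maximal solution of $\dot y=v(y)$. Then

$$\ddot y=c\dot y+\varepsilon y,$$

and $y$ increases from $-\infty$ to $\infty$. As this equation is linear, $t$ ranges over all of $\mathbb R$. If $\varepsilon<0$, every solution is bounded in at least one time direction. Hence $\varepsilon>0$ and

$$y=c_+e^{\lambda t}-c_-e^{-\rho\lambda t},\qquad c_+,c_-,\lambda,\rho>0 .$$

Writing $B_1=\beta y+\eta$, we have

$$\psi_1=r+\frac{\beta y+\eta-v'}v .$$

Here $\beta\ne0$. Otherwise $vp_1\propto e^{ry+\eta t}$, and $\int p_1\,dx\propto\int e^{ry(t)+\eta t}dt=\infty$.

As $y\to\infty$, we have $v=\lambda y+Ly^{-\rho}(1+o(1))$ with $L>0$, and $v'=\lambda+O(y^{-1-\rho})$. Therefore

$$\psi_1=r+\frac\beta\lambda+\frac{\eta-\lambda}{\lambda y}-\frac{\beta L}{\lambda^2}\,y^{-1-\rho}(1+o(1)).$$

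Since $1/y=1/x+O(x^{-2})$, the fixed function $\psi_1$ is compatible with at most one value $\rho<1$. Reflection replaces $\rho$ by $1/\rho$, so the expansion at $-\infty$ allows at most one value $\rho>1$. It also gives $\psi_1(-\infty)=r-\beta/(\rho\lambda)$. Thus

$$r=\frac{\psi_1(+\infty)+\rho\,\psi_1(-\infty)}{1+\rho}$$

takes one of at most three values.

**Case 3: after relabeling, $A_3=\dots=A_n=\{(\gamma,\beta)\}$.** Assume that $s$ is not good and that Cases 1 and 2 fail. For $j=1,2$, put $f_j=v_j-\gamma x$ and $g_j=B_j-\beta x$. By (4),

$$f_1'(x_1)g_2'(x_2)+f_2'(x_2)g_1'(x_1)=0 .$$

Neither pair $(f_j',g_j')$ vanishes identically, and they do not lie on a common coordinate axis. Hence $f_1,f_2$ are non-constant, and $g_1'=\kappa f_1'$ and $g_2'=-\kappa f_2'$ for some $\kappa\ne0$. Exchanging the two units if necessary, take $\kappa>0$.

On the half-line, $v_i=\gamma x$ for $i\ge3$ with $\gamma>0$, and we set $b=\gamma s$. On the real line, positivity gives $\gamma=0$, and we set $b=\sum_{i\ge3}v_i$. In both cases $b>0$, and for some constant $c$,

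$$V=b+f_1+f_2,\qquad B-\gamma=c+\kappa(f_1-f_2)\qquad\text{on }F .$$

Also $W-\gamma V=v_1f_1'+v_2f_2'$. So (3) and (P) give

$$\begin{aligned}v_1f_1'&=\kappa f_1^2+(c+\kappa b)f_1+d_1,\\ v_2f_2'&=-\kappa f_2^2+(c-\kappa b)f_2+d_2,\end{aligned}\qquad d_1+d_2=bc.\tag{5}$$

On the half-line, letting $x\to0$ gives $d_1=d_2=0$, and so $c=0$. Then $v_2f_2'=-\kappa f_2(b+f_2)$, where $b+f_2=\gamma(s-x)+v_2>0$. Hence $f_2^2$ is non-increasing. It starts at $0$, so $f_2\equiv0$, a contradiction.

On the real line, $f_j=v_j$ and the equations (5) are autonomous. The non-constant solutions $v_1,v_2$ are therefore strictly monotone. If $v_j$ is bounded, its two limits are distinct nonnegative roots of the corresponding quadratic in (5). The four roots of the two quadratics sum to $-2b<0$, so some $v_j$ tends to infinity at one end of the line.

At that end, $v_j'/v_j$ tends to $\kappa$ if $j=1$ and to $-\kappa$ if $j=2$. Thus $v_j$ grows exponentially, and $B_j/v_j$ has the same limit. Consequently $\psi_j-r=(B_j-v_j')/v_j\to0$. So $r$ is one of the at most $2n$ limits $\psi_i(\pm\infty)$. This proves the claim.

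**Conclusion on the real line.** The function $r$ is continuous, and it is not constant because $\bar X$ has an integrable density. So some $s$ is good. For $n-1$ units, $v_i$ is then positive and affine, hence constant, and $B_i$ is affine. Thus $\psi_i$ is affine and $X_i$ is Gaussian.

**Conclusion on the half-line.** For every $s$, there are $n-1$ units with $v_i=\gamma x$ and $B_i'=\beta$ on $(0,s/4)$. For these units,

$$\psi_i(x)=-\lambda+\frac{k_i-1}x\qquad\text{on }(0,s/4),$$

with the common value $\lambda=-r-\beta/\gamma$. The same set of units occurs along some sequence $s\to\infty$, and the constants agree because the intervals are nested. So $p_i\propto x^{k_i-1}e^{-\lambda x}$ on $(0,\infty)$. Integrability gives $k_i,\lambda>0$. ∎

**Proof of Proposition 3.4.** Let $R=\sum_{i\ge2}X_i$, and let $\psi_R$ be the logarithmic derivative of its density. Put

$$H(x,s)=P(X_1\le x\mid\bar X=s),\qquad u=-\partial_sH/\partial_xH .$$

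Both $\psi_1$ and $\psi_R$ are strictly decreasing. Hence

$$\partial_sH=\mathrm{Cov}\bigl(\mathbf 1\{X_1\le x\},\,\psi_R(s-X_1)\bigm|\bar X=s\bigr)<0 .$$

The same argument for $P(R\le y\mid\bar X=s)=1-H(s-y,s)$ gives $\partial_xH+\partial_sH>0$. So $0<u<1$. This monotonicity goes back to Efron (1965).

In the Gaussian case, let $\sigma_i^2=\mathrm{Var}(X_i)$ and set $v_i=\sigma_i^2$ for $i\ge2$ and $v_1=\mathrm{Var}(R)\,u/(1-u)$. In the gamma case, set $v_i=x_i$ for $i\ge2$ and $v_1=(s-x_1)\,u/(1-u)$. There $H$ is a positive power of $x$ times a function that is analytic and positive near $x=0$. So $u$ is $x$ times an analytic function, and the boundary condition holds.

In both cases $dx_1/ds=u$, so the flow preserves $H(X_1,\bar X)$. It also preserves the residuals $X_i-\sigma_i^2R/\mathrm{Var}(R)$ in the Gaussian case, and the shares $X_i/R$ in the gamma case, for $i\ge2$. For each total, these quantities determine a point of $I^n$. So the flow exists for all totals, and they determine $Z$.

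The residuals, or the shares, are independent of $(X_1,R)$. Also, $H(X_1,\bar X)$ is uniform given $\bar X$. Hence $Z$ is independent of $\bar X$. ∎

### A.4 Section 4

**Proof of Theorem 4.1.** Constants $C$ depend only on $K$.

*Bounds on the kernel.* Fix $i$ and $\theta$. Write $q=p_{i,\theta}=e^{-U}$, with mean $\mu$ and Stein kernel $\tau$. The functions $KU'(y)-(y-\mu)$ and $(y-\mu)-U'(y)/K$ are non-decreasing and have mean zero under $q$. Their upper tail integrals are therefore nonnegative. Since $\int_x^\infty U'q=q(x)$, we get

$$K^{-1}\le\tau\le K .$$

Thus $\mu_i'(\theta)=\mathrm{Var}_q(X_i)=E_q\tau$ lies in $[K^{-1},K]$. So $\theta(s)$ is well defined and smooth, and the Stein rule is a local rule.

By the definition of $\tau$,

$$\tau'-U'\tau=\mu-x.\tag{6}$$

Differentiating gives $(\tau'q)'=hq$, where $h=U''\tau-1$ and $|h|\le K^2$. By (6), $\tau'$ grows at most linearly, so $\tau'q\to0$ at $\pm\infty$. To the right of the mode,

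$$|\tau'(x)|\le K^2\int_0^\infty e^{-U'(x)t-t^2/(2K)}\,dt\le K^2\min\Bigl\{\frac1{|U'(x)|},\sqrt{\frac{\pi K}2}\Bigr\}.$$

The same final bound holds to the left of the mode. Hence $|\tau'|\le C$ and $|\tau''|=|h+U'\tau'|\le2K^2$.

*Change of the density.* Since $U'=-\psi_i-\theta$, equation (6) gives $v_i'+v_i\psi_i=\mu_i(\theta)-x_i-\theta v_i$. At $\theta=\theta(s)$ these terms sum to $-\theta(s)V$. So (2) becomes

$$\partial_s\log\tilde p=-\theta(s)-G,\qquad G=W/V^2 .$$

The right side is bounded for $s$ in compact sets, so we may differentiate under the integral in $z$. The conditional density $\pi_s$ of $Z$ given $\bar X=s$ therefore satisfies

$$\partial_s\pi_s=-\bigl(G-E[G\mid\bar X=s]\bigr)\pi_s.\tag{7}$$

*Fluctuation of $G$.* With $\theta$ held fixed,

$$\partial_iG=\frac{(v_i')^2+v_iv_i''}{V^2}-\frac{2Wv_i'}{V^3}.$$

Since $V\ge n/K$ and $|W|\le Cn$, we get $|\nabla G|\le Cn^{-3/2}$.

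A density $e^{-Q}$ on a Euclidean space with $\nabla^2Q\ge K^{-1}$ satisfies $\mathrm{Var}(f)\le K\,E|\nabla f|^2$ (Brascamp and Lieb, 1976). This applies to $P(X\mid\bar X=s)$ on its hyperplane, and gives $\mathrm{Var}(G\mid\bar X=s)\le Cn^{-3}$. Integrating (7),

$$\|\pi_s-\pi_{s'}\|_1\le Cn^{-3/2}|s-s'| .$$

Finally, $\Phi_{\bar x}$ carries the mixture $E\pi_{\bar X}$ to $P^{do}_{\bar x}$, and it carries $\pi_{\bar x}$ to $P(X\mid\bar x)$. Their distance is at most

$$Cn^{-3/2}E|\bar X-\bar x|\le Cn^{-3/2}\bigl(\sqrt{Kn}+|\bar x-E\bar X|\bigr).$$

Applying the outcome mechanism to both distributions cannot increase total variation. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1.** Let $\xi>0$ be non-constant and independent of a pair $(R,T)$ with $R>0$ and $cR\le T\le CR$, for constants $0<c\le C$. Put $S=\xi+R$ and suppose that $T/S$ is independent of $S$. Then $\xi$ and $R$ are gamma with the same rate, and $T/R$ is independent of $R$.

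**Proof.** Reweighting the probability by $e^{-S}=e^{-\xi}e^{-R}$ preserves the hypotheses, and undoing this reweighting preserves the conclusions. So we may assume that all positive moments are finite. Let $\nu$ be the law of $\xi$, and put

$$a(z)=E\,T^z,\qquad b(z)=E[RT^z],\qquad m(z)=E(T/S)^z .$$

For real $z$ and $\phi\ge0$, independence gives

$$E[\phi(S)T^z]=m(z)\,E[\phi(S)S^z].\tag{8}$$

*Step 1: the number $d=\sup\{t\ge0:E\,T^{-t}<\infty\}$ is finite.* Suppose not, and reweight the probability by $T^{-t}$. By (8), the law of $S$ becomes proportional to $s^{-t}P_S(ds)$. As $t\to\infty$, this converges to the point mass at the essential infimum of $S$. But under every such reweighting, $\xi$ keeps the law $\nu$ and stays independent of $R$. So the probability that $S$ lies in an interval is at most the largest $\nu$-mass of an interval of that length. For short intervals this is less than $1$, a contradiction.

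*Step 2: analytic continuation.* The functions $a$ and $m$ are holomorphic for $\Re z>-d$, and $b$ is holomorphic for $\Re z>-d-1$. Landau's theorem says that the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). Apply it to $-\log T$ on $\{T\le1\}$; the contribution of $\{T>1\}$ is entire. It follows that $a$ is singular at $-d$ and $b$ is singular at $-d-1$.

For $\phi\in C_c^\infty(0,\infty)$, the function $\sigma_\phi(z)=E[\phi(S)S^z]$ is entire. Uniformly in $r\ge0$,

$$E\phi(\xi+r)=\nu(\phi)+r\,\nu(\phi')+O(r^2).$$

Conditioning on $(R,T)$ in (8) therefore gives, for $\Re z>-d$,

$$m(z)\sigma_\phi(z)=\nu(\phi)a(z)+\nu(\phi')b(z)+e_\phi(z),\tag{9}$$

where $e_\phi$ is holomorphic on $\Omega=\{\Re z>-d-2\}$.

Since $d<\infty$, the positive variable $R$ takes arbitrarily small values, so $S$ has infinite support. Hence some $\phi$ with $\nu(\phi)=\nu(\phi')=0$ does not vanish identically on that support. For this $\phi$ we have $\sigma_\phi\not\equiv0$, by uniqueness of Mellin transforms. So $m=e_\phi/\sigma_\phi$ extends meromorphically to $\Omega$.

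*Step 3: the first pole.* Taking $\nu(\phi)=1$ in (9) extends $a$ meromorphically to $\Re z>-d-1$. Its singularity at $-d$ is thus a pole. Dividing (9) by $a$ gives, for every $\phi$,

$$\frac{m(z)}{a(z)}\,\sigma_\phi(z)\to\nu(\phi)\qquad(z\to-d).$$

Choosing $\phi$ with $\sigma_\phi(-d)\ne0$ shows that $m/a$ has a finite limit $c_0$. Hence

$$\nu(ds)=c_0\,s^{-d}P_S(ds),\qquad c_0>0.\tag{10}$$

*Step 4: the second pole.* We claim that there is a constant $k$ such that

$$\nu(\phi')=k\,\nu(\phi/x)\qquad\text{whenever }\nu(\phi)=0.\tag{11}$$

If $\nu(\phi')=0$ for all such $\phi$, take $k=0$. Otherwise, (9) extends $b$ meromorphically to $\Omega$, so $b$ has a pole at $-d-1$. For $\nu(\phi)=0$, dividing (9) by $b$ gives

$$\frac{m(z)}{b(z)}\,\sigma_\phi(z)\to\nu(\phi')\qquad(z\to-d-1).$$

By (10), $\sigma_\phi(-d-1)=\nu(\phi/x)/c_0$. This is nonzero for some $\phi$ with $\nu(\phi)=0$, because $\nu$ is not a point mass. So $m/b$ has a finite limit, and (11) follows.

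By (11), there is a constant $\lambda$ with $\nu(\phi')=k\,\nu(\phi/x)+\lambda\,\nu(\phi)$ for all $\phi$. In other words, the distribution $x^ke^{\lambda x}\nu$ has derivative zero on $(0,\infty)$. So $\xi$ is gamma with shape $1-k$ and rate $\lambda$.

By (10), $S$ is gamma with shape $1-k+d$ and the same rate. Dividing Laplace transforms gives $Ee^{-yR}=(1+y/\lambda)^{-d}$. As $R>0$, we have $d>0$, and $R$ is gamma with shape $d$ and rate $\lambda$.

*Step 5: independence of $T/R$ and $R$.* Use (8) with $\phi(s)=e^{-ys}$ and $z=j\in\mathbb N$, and divide by $Ee^{-y\xi}$. For constants $c_j,c_j'$ and all $y\ge0$,

$$E[e^{-yR}T^j]=c_j(1+y/\lambda)^{-d-j}=c_j'\,E[e^{-yR}R^j].$$

By uniqueness of Laplace transforms, $E[(T/R)^j\mid R]=c_j'$ almost surely. Since $T/R$ is bounded, its conditional law is determined by these moments and does not depend on $R$. ∎

**Lemma B.2.** Equip $\mathbb R^2$ with the form $\langle(a,b),(a',b')\rangle=ab'+a'b$. Let $A_1,\dots,A_n$, with $n\ge5$, be nonempty sets such that

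$$\langle a_i-a_j,\,a_k-a_l\rangle=0$$

for all distinct $i,j,k,l$ and all choices of points in the corresponding sets. Then either all the sets lie on one horizontal or vertical line, or $n-2$ of them equal the same singleton.

**Proof.** The form is nondegenerate, and the only self-orthogonal directions are horizontal and vertical. Suppose the second alternative fails. Call $\{i,j\}$ *split* if $A_i\cup A_j$ has more than one point. Then any $n-2$ indices contain a split pair.

Fix a split pair $\{k,l\}$. It supplies a nonzero difference $a_k-a_l$, so all other sets lie on a line $\ell$ orthogonal to that difference. Choose a split pair $\{i,j\}$ among the other indices. Likewise, all sets except $A_i,A_j$ lie on a line $\ell'$. This is the line through $A_k\cup A_l$, so it is orthogonal to $\ell$ and does not depend on the choice of $\{i,j\}$.

Every remaining set $A_m$ lies in $\ell\cap\ell'$, and there is at least one such set. If $\ell=\ell'$, this line is self-orthogonal and contains all the sets, as required.

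Otherwise $\ell\cap\ell'=\{o\}$, and all $n-4$ remaining sets equal $\{o\}$. One of $A_i,A_j$, say $A_i$, differs from $\{o\}$. Replacing $\{i,j\}$ by the split pair $\{i,m\}$ shows that $A_j=\{o\}$. By symmetry, one of $A_k,A_l$ also equals $\{o\}$. So $n-2$ sets equal $\{o\}$, a contradiction. ∎

## Appendix C. More detailed discussion of related work

Zhu et al. (2024) supply the framework, the shift and scaling examples, and the view of an intervention as a change of coordinates. Drawing versions of a treatment from their observational conditional also appears in VanderWeele and Hernán (2013) and in the projected abstractions of Xia and Bareinboim (2025). Tsao et al. (2026) determine which component-level interventions match the instrumental variable estimand in linear models. Our results concern the further question of whether the units can produce a required distribution from local information.

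Marsaglia (1989) removes the positivity assumption from the two-variable theorem of Lukacs (1955). Multivariate characterizations that use the whole vector of ratios are collected in Kagan et al. (1973). Jin and Lee (2014) and Lin and Stoyanov (2022) characterize the gamma law through a single scale-free statistic, but assume identically distributed variables with densities and further regularity or moment conditions. Theorem 3.1 uses a single linear ratio and drops these assumptions. Reading asymptotics from the poles of a Mellin transform is a standard technique.

Gaussian and gamma laws also arise as the one-parameter exponential families generated by transformation groups (Borges and Pfanzagl, 1965). There, one group acts on each observation separately. In Theorem 3.3 the rules differ between units, depend on the running total, and run for a random time. The exceptional unit comes from this extra freedom.

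The closest precursor of the Stein rule is the sampler of Engen and Lillegård (1997), which adjusts a parameter until a simulated sufficient statistic hits its target. Lindqvist and Taraldsen (2005) show that it is exact under a pivotal condition and give correcting weights otherwise; see also Lindqvist et al. (2020). The Stein kernel is the velocity of a quantile under exponential tilting, so the Stein rule is an infinitesimal variant of that idea. Theorem 4.1 bounds its error without any reweighting. The kernel estimates in its proof are of a kind familiar from Stein's method.
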